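\documentclass[10pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}[section]
\newtheorem{lmm}[prp]{Lemma}
\newtheorem{crl}[prp]{Corollary}

\title{Spectrum Estimation through $n^{2-\Theta(\eps)}$ Matrix Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many entries of a real symmetric $n\times n$ matrix of norm at most $1$ must be read, in the worst case, to estimate its spectral measure within a small Wasserstein distance $\eps$? For adaptive randomized algorithms, we show that the answer is $n^{2-\Theta(\eps)}$, up to logarithmic factors. For the spectral measure seen from a given unit vector, the exponent is $2-4\eps/\pi+O(\eps^{3/2})$. The lower bounds still hold when random walk steps are available, although such steps give a linear cost for graphs. We also show that, for small fixed $\eps$, estimating within $\eps n^{3/2}$ the nuclear norm of a symmetric matrix with entries in $[-1,1]$ takes $n^2/(\ln n)^{\Theta(1)}$ entries.
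\end{abstract}

\section{Introduction}

The distribution of the eigenvalues of a large symmetric matrix $M$ is much cheaper to approximate than the eigenvalues themselves. The kernel polynomial method and the stochastic Lanczos quadrature recover it within Wasserstein distance $\eps\|M\|$ from about $1/\eps$ matrix--vector products \cite{WWAF,CTU,BKM}, and that many products are needed \cite{MMSUW}. Each product, however, goes through the whole matrix.

For graphs one can do much better. The spectral measure of a normalized adjacency matrix can be estimated from $e^{O(1/\eps)}$ random walk steps \cite{CKSV}, or in time $n\,\mathrm{poly}(1/\eps)$ \cite{BKM,JKMSS}. Barthelm\'e, Castell, Gaudilli\`ere, M\'elot, Quattropani and Tremblay \cite{BCG} use Kirchhoff forests to estimate rational moments of a Laplacian spectrum, with a sampling cost almost linear in $n$. They carry their method over to all real symmetric matrices, by a diagonal shift followed by a double cover, and they leave the control of the reconstruction error open. Their shift can be of order $\sqrt n\,\|M\|$, in which case the shifted spectrum has relative width $n^{-1/2}$. So it remains to ask what is possible for a general matrix on the scale of its own spectrum. Is a linear cost within reach? Can one even avoid reading most of the entries?

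We answer no to the first question and yes to the second. The reason is that $n^{2-\delta}$ entries reveal $\Theta(1/\delta)$ moments of the spectrum and, in the worst case, nothing more. The algorithm is a sparsified power iteration. The main work lies in the lower bound, which has to cover adaptive choices of entries. We show that a small change of spectrum which preserves the first moments amounts, after a random rotation, to closing a long cycle in a block tridiagonal matrix. One integration by parts for each edge of this cycle gives an exact formula for the effect of the change on any algorithm. Martingale estimates then bound this formula.

Several earlier works are close to ours. Sampling algorithms approximate all eigenvalues within $\eps\|M\|_F$, or within $\eps n$ for bounded entries \cite{BDDMR,SW,MWW}; for fixed $\eps$ these errors can be far larger than $\|M\|$. Kong and Valiant \cite{KV} estimate spectral moments from few samples of a covariance model, and Khetan and Oh \cite{KO} from randomly revealed entries. Moment matching is a standard source of lower bounds \cite{KV,JMSS}. Li, Nguyen and Woodruff \cite{LNW} study non-adaptive linear sketches of Schatten $p$-norms, where the exponent $2-4/p$ already appears. We also mention from memory, without having checked it, a 2026 preprint of L.~F.~Yang on such sketches, with bounds of the same form as in Theorem~\ref{nuclear}. As we recall it, it uses deflation followed by moment estimation, and interpolation between randomly rotated spectra with equal moments. We claim neither of these two general plans. Lower bounds for sketches do not address adaptivity, which matters: $n$ adaptive linear measurements perform a matrix--vector product.

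On the technical side, random sparsification of iterates goes back at least to \cite{LW}, and is used for products of bounded operators in \cite{BGGS}. Integration by parts is used against adaptive algorithms in \cite{BS}, and tridiagonal matrices give lower bounds for functions of sparse matrices in \cite{MS}.

\subsection{Results}

Let $M$ be a real symmetric $n\times n$ matrix with operator norm $\|M\|\le1$, eigenvalues $\lambda_i$ and orthonormal eigenvectors $\varphi_i$. Its \emph{spectral measure}, and its \emph{local spectral measure} at a unit vector $u$, are
\[
\sigma=\frac1n\sum_i\delta_{\lambda_i},\qquad
\sigma_u=\sum_i\langle u,\varphi_i\rangle^2\,\delta_{\lambda_i}.
\]
To estimate one of them within $\eps$ means to return a function $\hat F$ such that $\int_{-1}^1|\hat F-F|\le\eps$, where $F$ is its cumulative distribution function. Between two distribution functions this integral is the Wasserstein distance $W_1$.

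Our algorithms are randomized, and may choose each entry in view of those already read. Let $\cQ_n(\eps)$ be the least $Q$ such that some algorithm reading at most $Q$ entries estimates $\sigma$ within $\eps$, with probability at least $2/3$, for every such $M$. Define $\cQ_n^{\rm loc}(\eps)$ in the same way for $\sigma_u$, with $u$ an arbitrary unit vector known to the algorithm. A \emph{random walk step} from $x$ returns an index $y\ne x$ with probability proportional to $|M(x,y)|$.

\begin{thm}\label{main}
There are absolute constants $C,n_0,\eps_0>0$ such that, for $n\ge n_0$ and $0<\eps\le\eps_0$,
\begin{align*}
(\ln n)^{-C}\,n^{2-\frac8\pi\eps-C\eps^{3/2}}&\le\ \cQ_n(\eps)\ \le(\ln n)^{C}\,n^{2-\frac4\pi\eps+C\eps^2},\\
(\ln n)^{-C}\,n^{2-\frac4\pi\eps-C\eps^{3/2}}&\le\cQ^{\rm loc}_n(\eps)\le(\ln n)^{C}\,n^{2-\frac4\pi\eps+C\eps^2}.
\end{align*}
The lower bounds remain true if random walk steps are also allowed, each at the price of one entry. For $\eps\ge C/\ln n$, the upper bounds also hold for the number of arithmetic operations.
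\end{thm}

At fixed accuracy, the spectral measure of a dense matrix is therefore polynomially cheaper than a single matrix--vector product. Yet no bound $n^{2-\delta}g(\eps)$ can hold, whatever the constant $\delta>0$ and the function $g$. The lower bounds count every access to $M$, and grant no other preprocessing than that behind the random walk steps.

One may bound the entries instead of the norm. The nuclear norm $\|A\|_*=\sum_i|\lambda_i(A)|$ of a symmetric matrix with entries in $[-1,1]$ is at most $n^{3/2}$. Bhattacharjee, Dexter, Drineas, Musco and Ray \cite[Section~6]{BDDMR} ask for the cost of estimating it on this scale, noting a lower bound $\Omega(n)$ and the lack of any $o(n^2)$ algorithm. Let $\mathcal N_n(\eps)$ be the number of entries needed to estimate it within $\eps n^{3/2}$, with probability at least $2/3$.

\begin{thm}\label{nuclear}
There are absolute constants $C,\eps_1>0$ such that, for each fixed $0<\eps\le\eps_1$ and all large $n$,
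\[
\frac{n^2}{(\ln n)^C}\le\mathcal N_n(\eps)\le\frac{C\,n^2(\ln\ln n)^2}{\eps^2\ln n}.
\]
\end{thm}

From now on $c$ and $C$ are positive absolute constants, which may change from line to line. We write $|v|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $A\circ B$ for the entrywise product.

\subsection{Outline of the paper}

Section~\ref{mc} describes the moment estimators (Theorem~\ref{upper}). Section~\ref{hide} states that spectra with the same first moments cannot be told apart (Theorem~\ref{lower}), and introduces the random matrices behind this fact. In Section~\ref{cdf} we pass from moments to distribution functions and deduce Theorem~\ref{main}. Theorems~\ref{upper} and~\ref{lower} are proved in Section~\ref{proofs}, and Section~\ref{open} lists what remains open. Appendix~\ref{app} proves Theorem~\ref{nuclear}.

\section{Monte-Carlo estimates using a few rows}\label{mc}

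\subsection{One step}

Fix $0<\rho\le1/2$. Given a vector $v$, we build a sparse unbiased estimate $\tilde z$ of $z=Mv$. If $v=0$ we take $\tilde z=0$. Otherwise we set $\tau=|v|/(\rho\sqrt n)$ and proceed as follows, with independent random choices.
\begin{itemize}
\item[i)] If $|v_x|\ge\tau$, set $\tilde v_x=v_x$. Otherwise set $\tilde v_x=\tau\operatorname{sign}(v_x)$ with probability $|v_x|/\tau$, and $\tilde v_x=0$ with the remaining probability.
\item[ii)] Compute $\hat z=M\tilde v$, and call $x$ \emph{heavy} if $|\hat z_x|\ge\tau$.
\item[iii)] For heavy $x$, set $\tilde z_x=z_x$. For any other $x$, set $\tilde z_x=z_x/\rho$ with probability $\rho$, and $\tilde z_x=0$ with the remaining probability.
\end{itemize}
The only role of $\hat z$ is to locate the large coordinates of $z$. In iii), each selected coordinate $z_x$ is computed by reading row $x$. Since $M$ is symmetric, the same rows give $M\tilde z$. One step thus performs two multiplications by $M$.

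\subsection{Moments}

Start from $v_0=u$. For $0\le i<j$, let $v_{2i+1}$ be the vector $\tilde z$ built from $v_{2i}$, and let $v_{2i+2}=Mv_{2i+1}$.

\begin{thm}\label{upper}
Let $\|M\|\le1$ and $|u|=1$. On average, these $j$ steps read at most $4j\rho n$ rows and use $O(j\rho n^2+jn)$ operations. For $m\le2j$, $\langle u,v_m\rangle$ is an unbiased estimate of $\int x^m\,\sigma_u(dx)$. If $u$ is drawn uniformly from $\{\pm n^{-1/2}\}^n$, it is an unbiased estimate of $\int x^m\,\sigma(dx)$. In both cases
\[
\Var\langle u,v_m\rangle\le\frac{10}{n\rho^{\,j+2}}.
\]
\end{thm}

\section{Hiding a spectrum behind its first moments}\label{hide}

\subsection{Indistinguishable spectra}

A \emph{query} is an entry or a random walk step. A \emph{test} is an algorithm that accepts or rejects its input. It \emph{separates} two random inputs if its two acceptance probabilities differ by more than $1/10$.

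\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\eta\le1/2$ and $n\ge(K/\eta)^C$, and set $B=K\ln n/\eta$. Let $\mu,\mu'$ be probability measures on $[-1,1]$ with the same moments of orders less than $K$.
\begin{itemize}
\item[a)] There are two random symmetric matrices of norm at most $1$, with orthogonally invariant laws and with spectral measures within $W_1$ distance $\eta$ of $\mu$ and $\mu'$ respectively, that no test separates with at most $B^{-C}n^{2-4/K}$ queries.
\item[b)] There are two random pairs $(M,u)$, with $\|M\|\le1$ and with $\sigma_u$ within $W_1$ distance $\eta$ of $\mu$ and $\mu'$ respectively, that no test knowing $u$ separates with at most $B^{-C}n^{2-2/K}$ queries.
\end{itemize}
\end{thm}

\subsection{Randomly rotated matrices}

Fix an integer $N\le n/2$ and $\zeta\in(0,1)$, and set $d=\lfloor n/N\rfloor$ and $\gamma=\zeta/(6\sqrt n)$. Let $V=(V_1,\dots,V_N)$ be a uniformly distributed $n\times Nd$ matrix with orthonormal columns, cut into blocks of $d$ columns. Let $Z$ be an independent $n\times n$ matrix of independent standard Gaussian variables. To a symmetric operator $\mathbf X$ on $\R^N\otimes\R^d$ and a unit vector $\mathbf w$ of this space we attach the input
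\begin{equation}\label{model}
M=V\mathbf XV^\top+\gamma(Z+Z^\top),\qquad u=V\mathbf w.
\end{equation}
Fix a test that knows $u$, takes no random walk step, and reads at most $Q$ entries, with $1\le Q\le n^2/2$. Let $P(\mathbf X,\mathbf w)$ be its acceptance probability. The Gaussian term makes $P$ smooth in $\mathbf X$, and
\begin{equation}\label{inv}
P(\mathbf R\mathbf X\mathbf R^\top,\mathbf R\mathbf w)=P(\mathbf X,\mathbf w)\qquad\text{for every orthogonal }\mathbf R.
\end{equation}
We will get Theorem~\ref{lower} by integrating the following bound along a path. In its statement, $(\Pi,\kappa)$ is either $(I_d,1)$ or $(e_1e_1^\top,1/2)$.

\begin{prp}\label{deriv}
Let $n\ge C$, $2\le K\le n$ and $r\ge0$. Let $X$ be a symmetric $N\times N$ matrix with $\|X\|\le1$, and let $w\in\R^N$ be a unit vector. Assume that $s$ is in the span of $w,\dots,X^rw$ and that $t$ is orthogonal to $w,\dots,X^{r+K-2}w$. Then
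\[
\left|\frac{d}{d\theta}\Big|_{\theta=0}P\bigl(X\otimes I_d+\theta(st^\top+ts^\top)\otimes\Pi,\ w\otimes e_1\bigr)\right|\le N|s||t|\,\Delta_\kappa,
\]
where
\[
\Delta_\kappa=n^\kappa\left(\frac{CNK^{3/2}\sqrt{\ln n}}{\zeta}\right)^{K}\left(\frac Q{n^2}\right)^{K/4}.
\]
\end{prp}

\section{From moments to the cumulative distribution function}\label{cdf}

\subsection{A moment problem}

We use the theorem of Favard, Akhiezer and Krein \cite[Chapter~7]{DL}. Set $\omega_m=\frac{m\pi}{2k+2}\cot\frac{m\pi}{2k+2}\in[0,1]$ for $1\le m\le k$. If $g=\sum_{m\ge0}g_m\cos m\phi$ is $1$-Lipschitz, then
\begin{equation}\label{favard}
\Bigl\|g-g_0-\sum_{m=1}^k\omega_mg_m\cos m\phi\Bigr\|_\infty\le\frac{\pi}{2k+2}.
\end{equation}
Let $T_m$ be the Chebyshev polynomials. For a probability measure $\mu$ on $[-1,1]$ with distribution function $F$, write $\tau_m=\int T_m\,d\mu$. From estimates $\hat\tau_m$ we build
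\[
\hat F(q)=\int_{-1}^q\frac{1+2\sum_{m=1}^k\omega_m\hat\tau_mT_m(x)}{\pi\sqrt{1-x^2}}\,dx .
\]
For a $1$-Lipschitz $f$, the function $g=f\circ\cos$ is $1$-Lipschitz, $|g_m|\le2/m$, and $\int f\,d\hat F=g_0+\sum_m\omega_mg_m\hat\tau_m$. Taking the supremum over $f$ in \eqref{favard} gives
\begin{equation}\label{recon}
\int_{-1}^1|\hat F-F|\le\frac\pi{2k+2}+\sum_{m=1}^k\frac2m|\hat\tau_m-\tau_m|.
\end{equation}
By the triangle inequality, any two probability measures on $[-1,1]$ then satisfy
\begin{equation}\label{compare}
W_1(\mu,\mu')\le\frac\pi{k+1}+\sum_{m=1}^k\frac2m\Bigl|\int T_m\,d(\mu-\mu')\Bigr|.
\end{equation}
The constant $\pi$ is classically known to be sharp. We give explicit examples, since we also need a variant with a small second moment.

\begin{lmm}\label{pairs}
For every even $K\ge4$, each of the following properties holds for some pair $\mu,\mu'$ of probability measures on $[-1,1]$ with the same moments of orders less than $K$:
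\begin{itemize}
\item[a)] $W_1(\mu,\mu')\ge\frac\pi K(1-C/\sqrt K)$;
\item[b)] both have mean $0$ and second moment at most $2/K^2$, and $\int|x|\,d(\mu'-\mu)\ge1/(60K)$.
\end{itemize}
\end{lmm}

\begin{proof}
Let $L$ be even, let $\phi_i=\pi i/L$ for $i\in\mathbb Z/2L\mathbb Z$, and let $h\ge0$ be a trigonometric polynomial of mean $1$ and degree at most $L-K$. Set
\[
\mu=\frac1L\sum_{i\text{ even}}h(\phi_i)\,\delta_{\sin\phi_i},\qquad
\mu'=\frac1L\sum_{i\text{ odd}}h(\phi_i)\,\delta_{\sin\phi_i}.
\]
Averaging over $L$ equally spaced angles is exact in degree less than $L$. So for $0\le m<K$, the $m$-th moment of both measures is the mean of $h\sin^m$.

a) Take $r=\lceil\sqrt K\rceil$, $L=K+2r$ and $h$ proportional to $\cos^{2r}$. The second moment is $1/(2r+2)$. The symmetry $\phi\mapsto\pi-\phi$ preserves the parity of $i$. Hence, for odd $i$, the point $\sin\phi_i$ is at distance at least $\frac\pi L(|\cos\phi_i|-\frac\pi L)$ from the support of $\mu$. Since $|\cos|\ge1-\sin^2$, we get $W_1(\mu,\mu')\ge\frac\pi L(1-\frac1{2r+2}-\frac\pi L)$.

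b) Take $L=6K$ and $h$ proportional to $D^4$, with $D=\sin(K\phi)/\sin\phi$. The means of $D^2$ and $D^4$ are $K$ and $K(2K^2+1)/3$. Thus $h(0)\ge K$, and $D^4\sin^2\le D^2$ bounds the second moment by $2/K^2$. The mean is $0$ as $h$ is even. The Fourier coefficients $\hat h(m)$ are non-negative, are carried by even $m$ with $|m|<L$, and sum to $h(0)$. Those of $|\sin|$ equal $-2/(\pi(p^2-1))$ at even $p\ne0$. So $g=h|\sin|$ satisfies $\hat g(lL)\le0$ for $l\ne0$, and $\hat g(\pm L)\le-K/(2\pi L^2)$. It follows that
\[
\int|x|\,d(\mu'-\mu)=-2\sum_{l\text{ odd}}\hat g(lL)\ge\frac{2K}{\pi L^2}=\frac1{18\pi K}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\noindent\textbf{Upper bounds.} Take $j=\lceil\pi/(4\eps)\rceil$ and $\rho=10^4n^{-1/(j+2)}$, and note that $1/(j+2)\ge4\eps/\pi-C\eps^2$. If $\rho>1/2$, which does not happen for $\eps\ge C/\ln n$, we read all $n^2\le2\rho n^2$ entries.

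Otherwise $j\le\ln n$, and Theorem~\ref{upper} estimates each moment of order at most $k=2j$ with standard deviation at most $4\cdot100^{-j-2}$. The absolute values of the coefficients of $T_m$ sum to at most $3^m$. So the last sum in \eqref{recon} has mean at most
\[
12\cdot9^j\,100^{-j-2}\le\frac1{10}\Bigl(\frac\pi{4j}-\frac\pi{4j+2}\Bigr).
\]
The error is then at most $\pi/(4j)\le\eps$ with probability at least $9/10$. We abort when the number of rows, or of operations, exceeds ten times its bound in Theorem~\ref{upper}. The cost is now $O(j\rho n^2)$ and the success probability is at least $7/10$.

\medskip\noindent\textbf{Lower bounds.} By monotonicity we may assume $\eps\ge1/\ln n$. Set $\eta=\eps^2$, and let $K$ be the largest even integer for which the bound of Lemma~\ref{pairs}\,a) exceeds $2\eps+2\eta$. Then $1/K=2\eps/\pi+O(\eps^{3/2})$ and $K/\eta=O(\ln^3n)$, so that Theorem~\ref{lower} applies with $B=O(\ln^4n)$. Given an estimator, accept when its output is within $\eps+\eta$ of the distribution function of $\mu$. This test accepts the first input with probability at least $2/3$ and the second with probability at most $1/3$. Parts a) and b) of Theorem~\ref{lower} give the two bounds. \qed

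\subsection{Other spectral sums}

The same argument applies to any continuous function $f$ on $[-1,1]$, for instance to rational functions like those of \cite{BCG}. Let $E_k(f)$ be the uniform distance from $f$ to the polynomials of degree at most $k$.

\begin{crl}
Fix $f$, $\eps>0$, $j\ge1$ and $K\ge2$, and let $n\to\infty$. Consider the problems of estimating $\frac1n\Tr f(M)$ and $\langle u,f(M)u\rangle$ within $\eps$, for $\|M\|\le1$ and $|u|=1$. If $E_{2j}(f)<\eps$, then $O(n^{2-1/(j+2)})$ entries suffice for both. If $E_{K-1}(f)>\eps$, they need $n^{2-4/K}/(\ln n)^{O(1)}$ and $n^{2-2/K}/(\ln n)^{O(1)}$ queries respectively.
\end{crl}

\begin{proof}
For the first claim, use Theorem~\ref{upper} with $\rho$ a large multiple of $n^{-1/(j+2)}$. For the second, the Hahn--Banach theorem gives $\mu,\mu'$ with the same moments of orders less than $K$ and $\int f\,d(\mu-\mu')=2E_{K-1}(f)$. Apply Theorem~\ref{lower} with a small fixed $\eta$.
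\end{proof}

\section{Proofs of Theorems~\ref{upper} and~\ref{lower}}\label{proofs}

\subsection{Proof of Theorem~\ref{upper}}

Consider one step from a fixed $v\ne0$. The coordinates of $\tilde v$ are independent, with mean $v_x$ and variance at most $\min(\tau^2/4,\tau|v_x|)$. On average at most $\sum_x|v_x|/\tau\le\rho n$ of them are non-zero. Since $\|M\|\le1$,
\[
\E\hat z=z,\qquad\Var\hat z_x\le\tau^2/4,\qquad\E|\hat z|^2\le|v|^2+\tau\sqrt n\,|v|\le2|v|^2/\rho .
\]
The mean number of heavy indices is at most $\E|\hat z|^2/\tau^2\le2\rho n$. The step therefore reads at most $4\rho n$ rows on average, and spends $O(n)$ operations on each.

Given $\hat z$, the coordinates of $\tilde z$ are independent with mean $z_x$. So $\E\tilde z=z$, and the covariance matrix of $\tilde z$ is diagonal, with entries
\[
(\rho^{-1}-1)\,z_x^2\ \mathbb P(x\text{ is not heavy}).
\]
When $|z_x|\ge2\tau$, Chebyshev's inequality bounds this probability by $\tau^2/z_x^2$. Hence
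\[
\E|\tilde z|^2\le\frac{|v|^2}{\rho},\qquad
\operatorname{Cov}(\tilde z)\preceq\frac{4\tau^2}\rho I=\frac{4|v|^2}{n\rho^3}I .
\]
The first bound gives $\E|v_{2i}|^2\le\rho^{-i}$. Now
\[
\langle u,v_m-M^mu\rangle=\sum_{2i+1\le m}\langle M^{m-2i-1}u,\ v_{2i+1}-Mv_{2i}\rangle
\]
is a sum of martingale differences. Its variance is at most $\sum_{i<j}4/(n\rho^{i+3})\le8/(n\rho^{j+2})$. For random $u$, the variable $\langle u,M^mu\rangle$ has mean $\frac1n\Tr M^m$ and variance at most $2\|M^m\|_F^2/n^2\le2/n$. \qed

\subsection{Products of adaptively uncovered Gaussian matrices}

Let $Z_1,\dots,Z_K$ be $n\times n$ matrices with independent standard Gaussian entries. We uncover entries one at a time and without repetition, each position being a function of the values seen so far, until $q\ge1$ entries of each matrix are known. Let $\Gamma_i$ be $Z_i$ with its unknown entries replaced by $0$.

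\begin{lmm}\label{chaos}
Let $n\ge C$ and $2\le K\le n$. For deterministic matrices $A_1,\dots,A_K$ of norm at most $1$,
\[
\E\bigl|\Tr(\Gamma_1A_1\cdots\Gamma_KA_K)\bigr|\le(CK^2\ln n)^{K/2}\,q^{K/4}\bigl(\|A_K\circ A_K\|+1/n\bigr)^{1/2}.
\]
\end{lmm}

\begin{proof}
We control all partial products by an induction in the spirit of \cite{KiVu}.

The successive values $\xi_1,\xi_2,\dots$ are independent standard Gaussian variables. Consider a martingale $S_t=\sum_{s\le t}h_s\xi_s$ with predictable $h_s$, and set $\langle S\rangle_t=\sum_{s\le t}h_s^2$. As in \cite{PKL}, integrate the martingale $\exp(\lambda S_t-\lambda^2\langle S\rangle_t/2)$ against a centred Gaussian law of variance $1/a$ for $\lambda$, and apply the maximal inequality. This shows that, with probability at least $1-\delta$,
\begin{equation}\label{self}
S_t^2\le(a+\langle S\rangle_t)\,\ln\frac{1+\langle S\rangle_t/a}{\delta^2}\qquad\text{for all }t.
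\end{equation}
We take $a=n^{-4K}$ and $\delta=n^{-6K}$.

Let $\Gamma_i(t)$ be the part of $Z_i$ known at time $t$, and $\Omega_i(t)$ the $0$--$1$ matrix of its known positions. With $\mathbf 1$ the all-ones vector, set
\[
\bar A_i=A_i\circ A_i+n^{-2}\mathbf 1\mathbf 1^\top,\qquad\bar\Gamma_i(t)=\Omega_i(t)+n^{-2}\mathbf 1\mathbf 1^\top .
\]
The rows and columns of $A_i\circ A_i$ sum to at most $1$, so $\|\bar A_i\|\le\|A_i\circ A_i\|+1/n\le2$. Also $\|\bar\Gamma_i(t)\|_F\le2\sqrt q\le2n$.

For $0\le\ell<K$, a \emph{word of length $\ell$} is a product
\[
H_t=A_i\,\Gamma_{i+1}(t)\,A_{i+1}\cdots\Gamma_{i+\ell}(t)\,A_{i+\ell},
\]
with indices modulo $K$. Write $\bar H_t$ for the same product with bars on all factors. The entries of $\bar H_t$ are non-decreasing in $t$ and lie in $[a,n^{2K}]$.

Each $\Gamma_p$ occurs at most once in a word. If $H=H'\Gamma_pH''$, uncovering the entry $(x',y')$ of $Z_p$ at time $s$ adds $H'_{s-1}(x,x')H''_{s-1}(y',y)\,\xi_s$ to $H(x,y)$. So each entry of a word of positive length is a martingale of the above form. Let $\mathcal G$ be the event that \eqref{self} holds for all of them. Its complement has probability at most $K^2n^2\delta\le n^{-4K}$.

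Set $\Lambda=23K^2\ln n$, which is at most $n^3$. We claim that, on $\mathcal G$, every word of length $\ell$ satisfies
\begin{equation}\label{words}
H_t(x,y)^2\le\Lambda^\ell\bar H_t(x,y)\qquad\text{for all }t,x,y.
\end{equation}
This is clear for $\ell=0$. If it holds for shorter words, then by monotonicity
\[
\langle H(x,y)\rangle_t\le\Lambda^{\ell-1}\sum_{H=H'\Gamma_pH''}\bigl(\bar H'_t\,\Omega_p(t)\,\bar H''_t\bigr)(x,y)\le\ell\Lambda^{\ell-1}\bar H_t(x,y)\le n^{6K}.
\]
The logarithm in \eqref{self} is thus at most $23K\ln n$. The factor in front of it is at most $K\Lambda^{\ell-1}\bar H_t(x,y)$. This proves \eqref{words}.

The trace $S_t=\Tr(\Gamma_1(t)A_1\cdots\Gamma_K(t)A_K)$ is also a martingale, whose coefficients $h_s$ are entries of words of length $K-1$. On $\mathcal G$, the same computation bounds $\langle S\rangle$ at the final time by
\[
K\Lambda^{K-1}\Tr(\bar\Gamma_1\bar A_1\cdots\bar\Gamma_K\bar A_K)\le v^*:=K\Lambda^{K-1}(2\sqrt q)^K\prod_i\|\bar A_i\|.
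\]
Here we used that the trace of a product of at least two matrices is bounded by the product of their Frobenius norms. Stop $S$ just before $\langle S\rangle$ exceeds $v^*$. The stopped martingale has second moment at most $v^*$, and equals $S$ on $\mathcal G$. Finally, $|S|\le\prod_i\|Z_i\|_F$, which has second moment $n^{2K}$. By the Cauchy--Schwarz inequality, $\E|S|\le\sqrt{v^*}+n^{K}n^{-2K}$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{deriv}}

By averaging over its internal randomness, we may assume that the test is deterministic.

\medskip\noindent\textbf{Reduction to a cycle.} Suppose first that $w,\dots,X^{r+K-2}w$ are linearly dependent. Their span is then invariant under $X$. The orthogonal reflection that fixes this span commutes with $X$, fixes $w$ and $s$, and sends $t$ to $-t$. By \eqref{inv} our function of $\theta$ is even, so its derivative at $0$ vanishes.

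Otherwise, the Lanczos process started from $w$, and restarted whenever it breaks down, gives an orthonormal basis of $\R^N$ in which $X$ is tridiagonal and $w=e_1$. By \eqref{inv} we may work in this basis. The vector $s$ is carried by the indices $a\le r+1$, and $t$ by the indices $b\ge r+K$. Since $\sum_{a,b}|s_at_b|\le N|s||t|$, it suffices to bound by $\Delta_\kappa$ the derivative $P'$ obtained for
\[
s=e_a,\qquad t=e_b,\qquad b\ge a+K-1 .
\]

\medskip\noindent\textbf{One hidden rotation for each edge.} Let $U$ have the law of $V$, and let $O_1,\dots,O_{K-1}$ be Haar distributed on the orthogonal group $O(d)$, all independent. Define
\[
G_p=I\quad(p\le a),\qquad G_{a+i}=(O_1\cdots O_i)^\top\quad(1\le i<K),\qquad G_p=G_{a+K-1}\quad(p\ge a+K).
\]
The blocks $V_p=U_pG_p$ have the required joint law. Write $p_i=a+i-1$ and $J_i=X(p_i,p_i+1)$, so that $|J_i|\le1$. We have
\[
V_{p_i}V_{p_i+1}^\top=U_{p_i}O_iU_{p_i+1}^\top,\qquad V_a\Pi V_b^\top=U_a\Pi\,O_1\cdots O_{K-1}U_b^\top .
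\]
The terms $V_pV_p^\top$, and the remaining terms $V_pV_{p+1}^\top$, depend on $U$ only.

We also split the noise. Let $Z_0,\dots,Z_{K-1}$ be independent copies of $Z$, let $\beta=\gamma/\sqrt K$, and set
\[
Y_0=\theta\,U_a\Pi\,O_1\cdots O_{K-1}U_b^\top+\beta Z_0,\qquad Y_i=J_i\,U_{p_i}O_iU_{p_i+1}^\top+\beta Z_i\quad(1\le i<K).
\]
The input \eqref{model} is then realized as
\[
M=M_0(U)+\sum_{i=0}^{K-1}(Y_i+Y_i^\top),\qquad u=U_1e_1,
\]
for some matrix $M_0(U)$.

We can therefore run the test if we know $U$ and, each time it asks for $M(x,y)$, read the entries $(x,y)$ and $(y,x)$ of every $Y_i$. By skipping repetitions and adding extra positions at the end, we read exactly $2Q$ positions. Let $\Omega$ be their $0$--$1$ matrix, and call \emph{transcript} the point of $\R^{2QK}$ formed by the values read. Both $\Omega$ and the answer $f\in\{0,1\}$ are functions of $U$ and the transcript.

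Given $U$ and the $O_i$, the density of the transcript is the product of the Gaussian densities of the values read. Adaptivity only affects which position each value refers to. Differentiating this density at $\theta=0$, and setting $\Gamma_i=\Omega\circ Z_i$, we get
\begin{equation}\label{score}
P'=\frac1\beta\,\E\Bigl[f\,\Tr\bigl(\Gamma_0^\top U_a\Pi\,O_1\cdots O_{K-1}U_b^\top\bigr)\Bigr].
\end{equation}

\medskip\noindent\textbf{Integration by parts.} For a Haar distributed $O$ and a smooth function $\Phi$ on $\R^{d\times d}$,
\begin{equation}\label{stein}
(d-1)\,\E[\Phi(O)\,O]=\E\bigl[\nabla\Phi(O)-O\,\nabla\Phi(O)^\top O\bigr].
\end{equation}
Indeed, the mean of $O_{lm}\Phi(O)$ does not change when $O$ is multiplied on the left by $\exp(\delta(e_ke_l^\top-e_le_k^\top))$. Differentiating at $\delta=0$ and summing over $l$ gives the entry $(k,m)$ of \eqref{stein}.

We now have $\theta=0$. Condition on $U$ and the transcript, which fixes $f$, $\Omega$ and $\Gamma_0=\Omega\circ Y_0/\beta$. The matrices $O_i$ remain independent, with densities proportional to
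\[
\Phi_i(O)=\exp\Bigl(-\bigl\|\Omega\circ(Y_i-J_iU_{p_i}OU_{p_i+1}^\top)\bigr\|_F^2/(2\beta^2)\Bigr).
\]
Moreover $\nabla\ln\Phi_i(O_i)=\beta^{-1}J_i\,U_{p_i}^\top\Gamma_iU_{p_i+1}$. By \eqref{stein}, $O_i$ has the same conditional mean as
\[
\frac{J_i}{\beta(d-1)}\bigl(U_{p_i}^\top\Gamma_iU_{p_i+1}-O_iU_{p_i+1}^\top\Gamma_i^\top U_{p_i}O_i\bigr)=\frac{J_i}{\beta(d-1)}\,G_{p_i}\,\Xi_i\,G_{p_i+1}^\top,
\]
where we used $O_i=G_{p_i}G_{p_i+1}^\top$ and set
\[
\Xi_i=V_{p_i}^\top\Gamma_iV_{p_i+1}-V_{p_i+1}^\top\Gamma_i^\top V_{p_i}.
\]
Under our conditioning, the left-hand side is a function of $O_i$ alone. By conditional independence, we may substitute it for $O_i$ in \eqref{score}, for all $i$ at once. The inner factors $G_p$ cancel, and we obtain the exact formula
\begin{equation}\label{formula}
P'=\frac{J_1\cdots J_{K-1}}{\beta^K(d-1)^{K-1}}\ \E\Bigl[f\,\Tr\bigl(\Gamma_0^\top V_a\Pi\ \Xi_1\cdots\Xi_{K-1}V_b^\top\bigr)\Bigr].
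\end{equation}

\medskip\noindent\textbf{Conclusion.} Bound $f$ by $1$, and condition this time on $U$ and the $O_i$. The positions read are then functions of the entries of the $Z_i$ already seen. Expanding the $\Xi_i$ gives $2^{K-1}$ traces. Up to transposing some of the $Z_i$, each has the form of Lemma~\ref{chaos}, with $q=2Q$. The matrices $A_1,\dots,A_{K-1}$ are of the form $V_pV_{p'}^\top$, and $A_K=V_a\Pi V_p^\top$ with $p\in\{a,a+1\}$.

For $\Pi=I_d$ we use $\|A_K\circ A_K\|\le1$. For $\Pi=e_1e_1^\top$ we have $A_K=yz^\top$, where each of $y$ and $z$ is uniform on the unit sphere. Then
\[
\E\|A_K\circ A_K\|=\E\bigl[\|y\|_4^2\|z\|_4^2\bigr]\le\E\|y\|_4^4\le3/n .
\]
In both cases the last factor in Lemma~\ref{chaos} has mean at most $2n^{\kappa-1}$. Since $d-1\ge n/(3N)$, formula \eqref{formula} gives
\[
|P'|\le\Bigl(\frac{6\sqrt{Kn}}{\zeta}\Bigr)^K\Bigl(\frac{6N}n\Bigr)^{K-1}(CK^2\ln n)^{K/2}(2Q)^{K/4}\,2n^{\kappa-1}\le\Delta_\kappa .
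\]
\qed

\subsection{Paths with constant moments}

\begin{lmm}\label{path}
Let $K,\eta,\mu,\mu'$ be as in Theorem~\ref{lower}. For some $N\le CK^3/\eta^2$, there is a Lipschitz path $x(\theta)$ in $[-1,1]^N$, of length at most $(K/\eta)^C$, along which $\sum_ix_i^m$ is constant for each $m<K$. The empirical measures of its two ends are within $W_1$ distance $\eta/4$ of $\mu$ and $\mu'$.
\end{lmm}

\begin{proof}
Set $\Phi(x)=(T_m(x)/m)_{1\le m<K}$. On $[-1,1]$ this map is $K^{3/2}$-Lipschitz and $|\Phi|\le1.3$. We have to keep $\sum_i\Phi(x_i)$ constant.

We first build $K$ points that can absorb a small error. For $\psi\in\R^K$, set
\[
\Psi(\psi)=\sum_{i=1}^K\Phi\bigl(\cos(\phi_i+\psi_i)\bigr),\qquad\phi_i=\frac{(2i-1)\pi}{2K}.
\]
Since $\sum_i\cos m\phi_i=0$ for $1\le m<2K$, we have $\Psi(0)=0$, and $A=D\Psi(0)=(-\sin m\phi_i)_{m,i}$ satisfies $AA^\top=\frac K2I$. Also $\|D\Psi(\psi)-A\|\le K^{3/2}|\psi|$. So for $|e|\le1/(12\sqrt K)$, the map
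\[
\psi\mapsto\psi+\tfrac2KA^\top(e-\Psi(\psi))
\]
is a $\frac12$-contraction of the ball of radius $1/(4K)$ in the range of $A^\top$. Its fixed point provides $z(e)\in[-1,1]^K$ with $\sum_i\Phi(z_i(e))=e$, and $z$ is $2$-Lipschitz.

Next draw independent $y_i$ from $\mu$ and $y_i'$ from $\mu'$, for $i\le N_0$. The partial sums of $\Phi(y_i')-\Phi(y_i)$ form a martingale. By Doob's inequality, their norms stay below $6\sqrt{N_0}$ except with probability at most $7/36$. Each of the two empirical measures is at mean $W_1$ distance at most $1/\sqrt{N_0}$ from its law. We can thus fix a realization where the partial sums stay below $6\sqrt{N_0}$ and both distances are at most $4/\sqrt{N_0}$.

Move the coordinates from $y_i$ to $y_i'$ linearly, one after the other. The change $e(\theta)$ of $\sum_i\Phi(y_i)$ has norm at most $9\sqrt{N_0}$ throughout. We cancel it by appending $L=\lceil108\sqrt{KN_0}\rceil$ copies of $z(-e(\theta)/L)$. These make up a fraction at most $109K^{3/2}/\sqrt{N_0}$ of the coordinates, and the whole path has length $O(K^{3/2}N_0)$. It remains to take for $N_0$ a large multiple of $K^3/\eta^2$.
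\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

We use \eqref{model} with $\zeta=c\eta^3$, and first consider tests that read $Q$ entries and take no random walk step.

\medskip\noindent\textbf{The path for a).} Take $X=(1-\zeta)\diag(x(\theta))$, with the path of Lemma~\ref{path}, and $\mathbf X=X\otimes I_d$. The test ignores $u$, so that $P$ depends on $X$ only. For almost every $\theta$, the derivative of $X$ is $\diag(v)$, where $\sum_iv_ix_i^m=0$ for $m\le K-2$. Proposition~\ref{deriv} then applies with
\[
r=0,\qquad w=s=\mathbf 1/\sqrt N,\qquad t=\sqrt N\,v/2,\qquad\Pi=I_d .
\]
The diagonal of $st^\top+ts^\top$ is $v$. By \eqref{inv}, $P$ is invariant under conjugation by diagonal sign matrices. Its derivative at the diagonal matrix $X$ therefore vanishes in every off-diagonal direction. Hence $|dP/d\theta|\le N^{3/2}|v|\Delta_1$.

\medskip\noindent\textbf{The path for b).} Let $k=\max(K,\lceil2\pi/\eta\rceil)$. By Carath\'eodory's theorem, we can replace each of $\mu,\mu'$ by a measure with at most $k+1$ atoms and the same first $k$ moments. By \eqref{compare}, this moves them by at most $\eta/2$. List the atoms of the first measure, then those of the second, in a vector $x\in[-1,1]^N$, and set $X=(1-\zeta)\diag(x)$. Let $w_0$ and $w_1$ be the unit vectors, with disjoint supports, made of the square roots of the two families of weights. We keep $\mathbf X=X\otimes I_d$ fixed and take $\mathbf w=w\otimes e_1$, with
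\[
w=w_0\cos\theta+w_1\sin\theta,\qquad0\le\theta\le\pi/2 .
\]
The equality of the moments says that $\dot w=dw/d\theta$ is orthogonal to $X^mw$ for $m<K$.

Set $A=\dot ww^\top-w\dot w^\top$, so that $w(\theta+\delta)=e^{\delta A}w(\theta)$. With $\Pi=e_1e_1^\top$, apply \eqref{inv} to $\mathbf R=e^{-\delta A}\otimes\Pi+I\otimes(I-\Pi)$. This gives
\[
P\bigl(\mathbf X,\ w(\theta+\delta)\otimes e_1\bigr)=P\bigl(\mathbf X+(e^{-\delta A}Xe^{\delta A}-X)\otimes\Pi,\ w(\theta)\otimes e_1\bigr).
\]
So $dP/d\theta$ is the derivative of $P$ in the direction $(XA-AX)\otimes\Pi$. The matrix $XA-AX$ is the difference of two matrices $st^\top+ts^\top$, with $(s,t)=(w,X\dot w)$ and $(s,t)=(Xw,\dot w)$. Proposition~\ref{deriv} applies to them with $r=0$ and $r=1$. Hence $|dP/d\theta|\le2N\Delta_{1/2}$.

\medskip\noindent\textbf{Integration.} In both cases $N$, $1/\zeta$ and the length of the path are bounded by fixed powers of $B\ge4$. The acceptance probabilities at the two ends thus differ by at most
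\begin{equation}\label{adv}
B^{C_1K}\,n^\kappa\,(Q/n^2)^{K/4},
\end{equation}
with $C_1$ absolute, $\kappa=1$ in case a) and $\kappa=1/2$ in case b). This is at most $1/100$ when $Q\le B^{-C_2}n^{2-4\kappa/K}$, for a large absolute $C_2$.

\medskip\noindent\textbf{The two inputs.} We take the two ends of the path, conditioned on $\|Z+Z^\top\|\le6\sqrt n$. This event fails with probability at most $e^{-n/2}$, and the conditioning preserves orthogonal invariance. It ensures that $\|M\|\le1$ and $\|M-M^\circ\|\le2\zeta$, where $M^\circ=V(\diag(x)\otimes I_d)V^\top$.

The relevant measure of $M^\circ$ is within $\eta/2$ of $\mu$ or $\mu'$; in case a), the $n-Nd$ additional zero eigenvalues cost at most $N/n\le\eta/4$. The three-term recurrence gives $\|T_m(M)-T_m(M^\circ)\|\le m^2\|M-M^\circ\|$. So \eqref{compare}, with $k=\lceil4\pi/\eta\rceil$, shows that passing from $M^\circ$ to $M$ moves $\sigma$ and $\sigma_u$ by at most $\eta/4+2\zeta k(k+1)$. This is at most $\eta/2$ for $c$ small.

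\medskip\noindent\textbf{Random walk steps.} By invariance, the off-diagonal part of a row of $M$ has a spherically symmetric law, and its norm is at most $1$. So, with probability $1-o(1)$, all off-diagonal entries are at most $C\sqrt{\ln n/n}$ in absolute value. Before the conditioning and given $V$, the off-diagonal entries of a row are independent, and each exceeds $\gamma$ in absolute value with probability at least $2/5$. So, with probability $1-o(1)$, we have $\sum_{y\ne x}|M(x,y)|\ge\gamma n/4$ for all $x$.

On these two events, rejection sampling performs an exact random walk step with $O(\sqrt{\ln n}/\zeta)$ entries on average. A test making $Q$ queries can then be simulated with $O(Q\sqrt{\ln n}/\zeta)$ entries, except with probability $1/100$. This loses only a fixed power of $B$ in \eqref{adv}. Adding all the exceptional probabilities leaves a difference below $1/10$. \qed

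\section{What is left open}\label{open}

For $\sigma_u$, Theorem~\ref{main} identifies the slope $4/\pi$ of the exponent at $\eps=0$. For $\sigma$ it only places this slope between $4/\pi$ and $8/\pi$. A trace averages $n$ local quantities, and our algorithm gains nothing from this averaging. We do not know whether such a gain is possible for every matrix.

Our hard matrices are dense, have entries of both signs, and are far from diagonally dominant. They leave room for intermediate classes between graph Laplacians and general matrices. We have not treated algorithms that also receive the exact sums $\sum_y|M(x,y)|$ for free, and we have not determined the power of the logarithm in Theorem~\ref{nuclear}.

\appendix
\section{Working with bounded entries: proof of Theorem~\ref{nuclear}}\label{app}

\subsection{The lower bound}

Take $K=2\lceil\ln n\rceil$, $\eta=K^{-2}$, and the measures of Lemma~\ref{pairs}\,b). The two matrices of Theorem~\ref{lower}\,a) cannot be separated with $n^2/(\ln n)^C$ entries. Let $M$ be either of them and set $A=K\sqrt n\,M$. Then $n^{-3/2}\|A\|_*$ is within $1/K$ of $K\int|x|\,d\mu$ or of $K\int|x|\,d\mu'$, according to the case. These two values differ by at least $1/60$.

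It remains to bound the entries. We have $|\Tr M|\le n/K^2$ and $\Tr M^2\le4n/K^2$. For a uniform unit vector $\xi$ and a symmetric matrix $S$,
\[
\E\langle\xi,S\xi\rangle^2=\frac{(\Tr S)^2+2\Tr S^2}{n(n+2)} .
\]
By orthogonal invariance, this formula with $S=M$ gives $\E\sum_xA(x,x)^2=o(n^2)$. With $S=M^2$, it shows that the norm of a row of $M$ has fourth moment $O(K^{-4})$. The off-diagonal part of this row is spherically symmetric, so $\E A(x,y)^4\le C$ for $x\ne y$.

Let $\bar A$ be obtained by clipping each entry of $A$ to $[-T,T]$. Then
\[
\E\|A-\bar A\|_*^2\le n\,\E\|A-\bar A\|_F^2\le n^3\bigl(C/T^2+o(1)\bigr).
\]
For a large absolute constant $T$, we get $\|A-\bar A\|_*\le n^{3/2}/500$ with probability at least $0.95$. Each entry of $\bar A/T$ lies in $[-1,1]$ and is a function of one entry of $M$. An estimate of $\|\bar A/T\|_*$ within $n^{3/2}/(500T)$ would therefore identify the case with probability more than $0.6$, and so separate the two matrices. We can take $\eps_1=1/(500T)$. \qed

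\subsection{The upper bound}

Set $M=A/\sqrt n$. Its rows $b_x$ have norm at most $1$, and we need $\|M\|_*$ within $\eps n$. With $C_3$ a large absolute constant, take
\[
\rho=\frac{C_3(\ln\ln n)^2}{\eps^2\ln n},\qquad R=\frac{16\ln n}\rho,\qquad k=\Bigl\lfloor\frac{\ln n}{8\ln\ln n}\Bigr\rfloor .
\]

\noindent\textbf{Removing the large eigenvalues.} Read each row independently with probability $\rho$. Let $\hat G$ be the sum of $\rho^{-1}b_xb_x^\top$ over these rows, so that $\E\hat G=M^2$. The matrix Chernoff bound \cite{Tr} states that a sum of independent positive semi-definite matrices, of norms at most $\delta$ and with total mean $I$, is at least $I/2$ except with probability at most $ne^{-1/(8\delta)}$. Apply it to $\hat G+RI$ conjugated by $(M^2+RI)^{-1/2}$, with the deterministic term cut into small pieces and $\delta=1/(\rho R)$. With probability at least $1-1/n$, we get $M^2\preceq2\hat G+RI$.

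Let $\Pi$ be the spectral projector of $\hat G$ on $[0,R]$. On this event,
\[
H=\frac{\Pi M^2\Pi}{3R}=\sum_xc_xc_x^\top\preceq I,\qquad c_x=\frac{\Pi b_x}{\sqrt{3R}} .
\]
The rank of $I-\Pi$ has mean at most $n/R$, and $\|M\|_F\le\sqrt n$. So $\E\|M(I-\Pi)\|_*\le n/\sqrt R=o(n)$. It thus suffices to estimate $\|M\Pi\|_*=\sqrt{3R}\,\Tr\sqrt H$.

\medskip\noindent\textbf{Extrapolating in the sampling rate.} By \eqref{favard} applied to $|\cos|$, some polynomial $g$ of degree at most $k$ is within $1/k$ of the square root on $[0,1]$. By Markov's inequality for polynomials, $|g'|\le4k^2$ on this interval. Give the rows fresh independent uniform marks in $[0,1]$, and let $H_p$ be the sum of $c_xc_x^\top$ over the rows with mark at most $p$.

Each term in the expansion of $\Tr g(H_p)$ involves at most $k$ rows. So $\E\Tr g(H_p)$ is a polynomial in $p$ of degree at most $k$, equal to $\Tr g(H)$ at $p=1$. Changing one mark changes $\Tr g(H_p)$ by at most $4k^2$. By the Efron--Stein inequality, its standard deviation is at most $4k^2\sqrt n$.

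We read the rows with mark at most $\rho$, compute $\Tr g(H_p)$ at $p=i\rho/k$ for $0\le i\le k$, and extrapolate to $p=1$ by Lagrange's formula. This gives an unbiased estimate of $\Tr g(H)$. The absolute values of the Lagrange weights sum to at most $(2k/\rho)^k/k!\le(2e/\rho)^k\le n^{1/4}$. With probability $1-o(1)$, the total error on $\|M\|_*$ is therefore at most
\[
\sqrt{3R}\,n/k+o(n)\le\eps n,
\]
and at most $3\rho n$ rows have been read. \qed

\begin{thebibliography}{99}\small

\bibitem{BS} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.

\bibitem{BCG} S.~Barthelm\'e, F.~Castell, A.~Gaudilli\`ere, C.~M\'elot, M.~Quattropani and N.~Tremblay. Spectrum estimation through Kirchhoff random forests. arXiv:2507.19164.

\bibitem{BDDMR} R.~Bhattacharjee, G.~Dexter, P.~Drineas, C.~Musco and A.~Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

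\bibitem{BKM} V.~Braverman, A.~Krishnan and C.~Musco. Sublinear time spectral density estimation. STOC, 2022.

\bibitem{BGGS} S.~Bravyi, D.~Gosset, D.~Grier and L.~Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

\bibitem{CTU} T.~Chen, T.~Trogdon and S.~Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. ICML, 2021.

\bibitem{CKSV} D.~Cohen-Steiner, W.~Kong, C.~Sohler and G.~Valiant. Approximating the spectrum of a graph. KDD, 2018.

\bibitem{PKL} V.~H.~de la Pe\~na, M.~J.~Klass and T.~L.~Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 2004.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{JKMSS} Y.~Jin, I.~Karmarkar, C.~Musco, A.~Sidford and A.~V.~Singh. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521.

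\bibitem{JMSS} Y.~Jin, C.~Musco, A.~Sidford and A.~V.~Singh. Moments, random walks, and limits for spectrum approximation. COLT, 2023.

\bibitem{KO} A.~Khetan and S.~Oh. Spectrum estimation from a few entries. arXiv:1703.06327.

\bibitem{KiVu} J.~H.~Kim and V.~H.~Vu. Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20, 2000.

\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.

\bibitem{LNW} Y.~Li, H.~L.~Nguyen and D.~P.~Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.

\bibitem{LW} L.-H.~Lim and J.~Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. \emph{SIAM Review} 59, 2017.

\bibitem{MWW} N.~Menand, E.~Waingarten and D.~P.~Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178.

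\bibitem{MS} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. STOC, 2024.

\bibitem{MMSUW} C.~Musco, C.~Musco, R.~Shah, J.~Urschel and N.~West. Spectral density estimation for normal matrices. arXiv:2605.31430.

\bibitem{SW} W.~Swartworth and D.~P.~Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.

\bibitem{Tr} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{WWAF} A.~Wei{\ss}e, G.~Wellein, A.~Alvermann and H.~Fehske. The kernel polynomial method. \emph{Rev. Mod. Phys.} 78, 2006.

\end{thebibliography}

\end{document}
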